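\documentclass[11pt,a4paper]{article}
\usepackage[T2A]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[russian,english]{babel}
\usepackage{amsmath,amssymb,amsthm,mdframed,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{statement}{Statement}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\boldsymbol{\omega}}
\newcommand*\circled[1]{\tikz[baseline=(c.base)]{\node[shape=circle,draw,inner sep=1pt](c){\scriptsize #1};}}
\allowdisplaybreaks

\begin{document}

\begin{center}\bf
Stochastic convex optimization with exact function values:\\
faster than $1/\sqrt{T}$ on sets of small Gaussian width

\medskip
\foreignlanguage{russian}{Стохастическая выпуклая оптимизация с точными значениями функции: быстрее $1/\sqrt{T}$ на множествах малой гауссовой ширины}
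\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study convex minimization with an oracle that returns, at any point of $\R^n$, the exact function value and an unbiased stochastic gradient. Smoothness and noise are measured in the Euclidean norm. On a simplex of high dimension, either kind of answer alone requires about $\epsilon^{-2}$ calls. We prove that with both kinds the complexity is, up to logarithmic factors, $\epsilon^{-1}$ for smooth functions under bounded variance, and between $\epsilon^{-4/3}$ and $\epsilon^{-3/2}$ for nonsmooth functions under a bounded third moment. The upper bounds hold on every convex compact set, with its Gaussian width in place of its diameter.
\end{abstract}

\textbf{Keywords} Stochastic Optimization, Fast Gradient Method, Composite Optimization, Gaussian Width, Lower Bounds

\textbf{UDC} 519.85

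\section{Introduction}

A stochastic method with backtracking uses gradients to choose a direction and function values to choose a step. In Tyurin's adaptive fast gradient method \cite{tyurin} the oracle returns a nonrandom value together with a stochastic gradient. Up to logarithms, the number of gradient calls stated there is $\sqrt{LR^2/\epsilon}+\sigma^2R^2/\epsilon^2$, where $R$ is the diameter of the feasible set $Q$, and this number is called optimal with a reference to \cite{lan}. However, the classical $\epsilon^{-2}$ lower bounds \cite{ny,agarwal} concern oracles that hide the exact values. We ask what the values are worth beyond the choice of a step.

The answer depends on the shape of $Q$. On a Euclidean ball of high dimension the term $\sigma^2R^2/\epsilon^2$ remains (Remark \ref{rem:ball}). On the simplex and on the $\ell_p$-balls with $p<2$ the exponent of $\epsilon$ changes. Let $w$ be the Gaussian width of $Q$; for the unit simplex and the unit $\ell_1$-ball, $w\le\sqrt{2\ln 2n}$. We prove the following.
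\begin{enumerate}
\item For composite problems with an $L$-smooth part and noise variance at most $\sigma^2$, an expected error $\epsilon$ is reached after
\begin{equation}\label{eq:main}
O\left(1+\sqrt{\frac{Lw^2}{\epsilon}}+\frac{\sigma w+(\sigma^2Lw^4)^{1/3}}{\epsilon}\right)
\end{equation}
calls, values and gradients counted together. On the $\ell_p$-ball, $1\le p<2$, the exponent of $1/\epsilon$ is at most $(5p-2)/(p+2)<2$ (Theorem \ref{th:smooth}, Corollary \ref{cor:calls}).
\item For nonsmooth problems without a composite term, whose stochastic subgradients have third moment at most $G^3$, $(Gw/\epsilon)^{3/2}$ calls suffice up to logarithms (Theorem \ref{th:nonsmooth}).
\item The following lower bounds hold up to logarithms, once $n$ exceeds a suitable power of $1/\epsilon$. On the simplex, \eqref{eq:main} is optimal in $\epsilon$, each kind of answer alone needs $\epsilon^{-2}$ calls, and nonsmooth problems need $\epsilon^{-4/3}$ calls. The exponent $(5p-2)/(p+2)$ is exact for $(\delta,L)$-smooth functions with $\delta=\epsilon^{3p/(p+2)}/64$ (Section \ref{sec:lower}).
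\end{enumerate}
Throughout, the norm is Euclidean, the values are exact, the oracle may be queried outside $Q$, the problem constants are known, and only oracle calls are counted. We are not aware of an earlier bound for this oracle that lowers the exponent $2$ on these classes without a polynomial dependence on $n$.

Several ingredients are known. A guess of the gradient is corrected by random directional derivatives in \cite{sega,arisaka,hints}, and the good behaviour of random directions in the $\ell_1$ geometry is used in \cite{duchi,dgg}. Our inner loop and its growing length follow accelerated variance reduction \cite{katyusha,mig,varag}. The Gaussian perturbation of the prox step and the bound on the trace of its Hessian come from \cite{abernethy}. With \emph{exact} gradients, rates on the $\ell_1$-ball faster than the Euclidean ones were found recently in \cite{bullins,mg,loginov}. The last two papers use the stability of the Steiner point under cuts \cite{bubeck}, which Section \ref{sec:nonsmooth} adapts. The lower bounds use the averaging argument of adaptive sensing \cite{acd} and the hard functions of \cite{zhang}.

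\section{Mirror variant of the method of similar triangles with a mini-batch corrected by function values}

Let $\norm{\cdot}$ be the Euclidean norm and $\Ball_p^n$ the unit $\ell_p$-ball. The letters $Z,U,z$ denote independent standard Gaussian vectors. Our assumptions are as follows.
\begin{enumerate}
\item $Q\subset\R^n$ is convex, compact and contains more than one point.
\item $f:\R^n\to\R$ is convex, and $\nabla f$ is a fixed Borel selection of its subgradients.
\item $h:Q\to\R$ is convex, continuous and known to the method.
\end{enumerate}
The problem is
\[
F(x)=f(x)+h(x)\to\min_{x\in Q},
\]
and $x_*$ is one of its solutions. Put $D(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge0$.

\begin{definition}
At a point $y\in\R^n$, a value call returns $f(y)$. A gradient call returns $\nabla f(y;\xi)$, with a new independent $\xi$, where
\[
\E\nabla f(y;\xi)=\nabla f(y),\qquad \E\norm{\nabla f(y;\xi)-\nabla f(y)}^2\le\sigma^2,\qquad\sigma>0.
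\]
The oracle has light tails if $\E\exp(\norm{\nabla f(y;\xi)-\nabla f(y)}^2/\sigma^2)\le\exp(1)$.
\end{definition}

Light tails are assumed in \cite{tyurin}. Our upper bounds do not need them, and our lower bounds hold even with them.

\begin{definition}
The function $f$ is $(\delta,L)$-smooth if $D(x,y)\le\frac L2\norm{x-y}^2+\delta$ for all $x,y\in\R^n$.
\end{definition}

This is the $(\delta,L)$-oracle inequality of \cite{dgn} with exact values. An $L$-smooth function, that is, one with an $L$-Lipschitz gradient, satisfies it for every $\delta>0$.

\begin{statement}
If $f$ is $(\delta,L)$-smooth, then
\begin{equation}\label{eq:coco}
\norm{\nabla f(x)-\nabla f(y)}^2\le 2L\,(D(x,y)+\delta).
\end{equation}
\end{statement}
\begin{proof}
For $g=\nabla f(x)-\nabla f(y)$ and $x'=x-g/L$,
\[
0\le D(x',y)=D(x,y)+\ip{g}{x'-x}+D(x',x)\le D(x,y)-\frac{\norm g^2}{2L}+\delta.\qedhere
\]
\end{proof}

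\begin{definition}
The Gaussian width of a convex compact set $P$ is $w(P)=\E\max_{v\in P}\ip Zv$. A number $\rho>0$ is an $m$-radius of $Q$ if for some convex compact $P$
\[
Q\subset P+\rho\Ball_2^n,\qquad w(P)\le\rho\sqrt m.
\]
\end{definition}

Comparison with a segment gives $\operatorname{diam}P\le\sqrt{2\pi}\,w(P)$.

\begin{statement}\label{st:radius}
The number $w(Q)/\sqrt m$ is an $m$-radius of $Q$. For $1\le p\le2$, the number $m^{1/2-1/p}\sqrt{2\ln2n}$ is an $m$-radius of $\Ball_p^n$.
\end{statement}
\begin{proof}
For the first claim take $P=Q$. For the second, the coordinates of $x\in\Ball_p^n$ of modulus above $m^{-1/p}$ have $\ell_1$-norm at most $m^{1-1/p}$, and the others have Euclidean norm at most $m^{1/2-1/p}$. Take $P=m^{1-1/p}\Ball_1^n$.
\end{proof}

The values are used to measure directional derivatives. A small random shift of the point makes this possible without differentiability.

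\begin{lemma}\label{lem:fd}
Let $\nu>0$ and $\E\norm{\nabla f(x+\nu U)-\nabla f(x)}^2\le\Gamma^2$ for all $x$. Fix $\bar y,v\in\R^n$ and $t>0$, and put $y=\bar y+\nu U$. Then
\[
\chi=\frac{f(y+tv)-f(y)}{t}-\ip{\nabla f(y)}{v}\quad\text{satisfies}\quad\E|\chi|\le\frac{\Gamma t\norm v^2}{2\nu}.
\]
\end{lemma}
\begin{proof}
By convexity $\chi\ge0$. The number $t\,\E\chi$ is the first-order Taylor remainder of $f_\nu(x)=\E f(x+\nu U)$ between $\bar y$ and $\bar y+tv$. The Hessian $\nabla^2f_\nu(x)=\nu^{-1}\E[(\nabla f(x+\nu U)-\nabla f(x))U^\top]$ has norm at most $\Gamma/\nu$.
\end{proof}

Both methods below are written with exact directional derivatives at such shifted points. The error $\chi$ is accounted for at the end of the proofs of Theorems \ref{th:smooth} and \ref{th:nonsmooth}.

We now construct the prox step. Fix $m$, an $m$-radius $\rho$, the corresponding set $P$ and a point $v_0\in P$. For $\bu=(v,s)\in\R^{2n}$ put
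\begin{gather*}
S\bu=v+s,\qquad |\bu|^2=\frac{\norm v^2}{m}+\norm s^2,\qquad d(\bu)=\frac12|\bu-(v_0,0)|^2,\\
W=\{(v,s):\ v\in P,\ \norm s\le\rho,\ v+s\in Q\}.
\end{gather*}
Then $SW=Q$, $\norm{S\bu}^2\le2m|\bu|^2$, and $d\le(\pi+\frac12)\rho^2\le4\rho^2$ on $W$. The dual norm is given by $|(\theta',\theta'')|_*^2=m\norm{\theta'}^2+\norm{\theta''}^2$. With $\eta=\rho/\sqrt m$, $\theta\in\R^{2n}$ and $B\ge0$, let
\begin{equation}\label{eq:Phi}
\Phi(\theta,B)=\E\max_{\bu=(v,s)\in W}\bigl\{\eta\ip Zv-\ip\theta\bu-Bh(S\bu)-d(\bu)\bigr\},
\end{equation}
and let $\bu(\theta,B)\in W$ be the expectation of the maximizer. Computing it takes no oracle calls. The expression in braces is $1$-strongly concave in $|\cdot|$. Hence $\Phi$ is convex and $1$-smooth in $\theta$ with respect to $|\cdot|_*$, and $\nabla_\theta\Phi=-\bu(\theta,B)$.

The next lemma is the source of the speed-up. The vector $\ip ez z-e$ has variance $(n+1)\norm e^2$, but its effect on the prox step does not depend on $n$.

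\begin{lemma}\label{lem:key}
Let $e\in\R^n$ be fixed, let $\omega''$ be a centered random vector independent of $z$, and let $\bw=(\ip ez z-e,\ \omega'')$. Then for all $\theta$, $B\ge0$ and $a>0$,
\[
-a\,\E\ip{\bw}{\bu(\theta+a\bw,B)}\le2a^2\bigl(3m\norm e^2+\E\norm{\omega''}^2\bigr).
\]
\end{lemma}
\begin{proof}
We omit $B$ from the notation and first show that, for $c>0$,
\begin{equation}\label{eq:shift}
\E\Phi(\theta+c\bw)\le\Phi(\theta)+\frac{c^2}2\bigl(3m\norm e^2+\E\norm{\omega''}^2\bigr).
\end{equation}
For $e=0$ this follows from smoothness. Otherwise write $z=\zeta e/\norm e+z_\perp$ with $z_\perp\perp e$. Then
\[
\ip ez z-e=(\zeta^2-1)e+\zeta\norm e z_\perp.
\]
Add to $z_\perp$ an independent standard Gaussian component along $e$. By Jensen's inequality the left side of \eqref{eq:shift} does not decrease, and $z_\perp$ becomes a standard Gaussian vector $z'$ independent of $(\zeta,\omega'')$.

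Given $(\zeta,\omega'')$, the vector $\eta Z-c\zeta\norm e z'$ has the law of $\eta'Z$, where
\[
\eta\le\eta'=\sqrt{\eta^2+c^2\zeta^2\norm e^2}\le\eta+\frac{c^2\zeta^2\norm e^2}{2\eta}.
\]
Replacing $\eta$ by $\eta'$ increases \eqref{eq:Phi} by at most $(\eta'-\eta)w(P)\le c^2\zeta^2m\norm e^2/2$, because $w(P)\le m\eta$. The remaining shift $c((\zeta^2-1)e,\omega'')$ is centered. By smoothness it adds at most $\frac{c^2}2(2m\norm e^2+\E\norm{\omega''}^2)$ in expectation. This proves \eqref{eq:shift}.

By convexity,
\begin{equation}\label{eq:majorant}
-a\ip{\bw}{\bu(\theta+a\bw)}\le\Phi(\theta+2a\bw)-\Phi(\theta+a\bw).
\end{equation}
It remains to use \eqref{eq:shift} with $c=2a$ and the inequality $\E\Phi(\theta+a\bw)\ge\Phi(\theta)$.
\end{proof}

\begin{mdframed}
\begin{mdframed}\centering\bf
Method 1. Similar triangles with a corrected mini-batch
\end{mdframed}

\textbf{Given:} $L,\delta,\sigma>0$; integers $N\ge1$, $m=2^J\ge2$ and $1\le b\le m$; an $m$-radius $\rho$ with its set $P$. Put
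\begin{gather*}
\gamma:=\min\left\{\frac1{128L},\frac{\rho\sqrt b}{4\sigma N^{3/2}}\right\},\qquad\nu:=\sqrt{\frac\delta{Ln}},\qquad q:=\frac bm,\\
(m_k,\alpha_k):=\begin{cases}(2^{k-1},\ \gamma2^{k-1}/m),&1\le k\le J,\\(m,\ \gamma(k-J)),&J<k\le J+N,\end{cases}\qquad b_k:=\left\lceil b\sqrt{m_k/m}\right\rceil.
\end{gather*}

\textbf{Step 0:} $\theta:=0$, $B:=0$, $A_0:=0$, $x_0:=S\bu(0,0)$.

\textbf{Step $\boldsymbol{k+1}$:} Put $A_{k+1}:=A_k+\alpha_{k+1}$ and $a:=\alpha_{k+1}/m_{k+1}$. Let $\bar g$ be the mean of $b_{k+1}$ stochastic gradients at $x_k$. Repeat $m_{k+1}$ times, with new independent $U$, $z$ and $\iota\sim\mathrm{Bernoulli}(q)$:
\begin{gather*}
\bu:=\bu(\theta,B),\qquad y:=\frac{\alpha_{k+1}S\bu+A_kx_k}{A_{k+1}}+\nu U,\\
\mathbf g:=\Bigl(\bar g+\ip{\nabla f(y)-\bar g}{z}z,\ \ \bar g+\frac\iota q\bigl(\nabla f(y;\xi)-\bar g\bigr)\Bigr),\\
\theta:=\theta+a\mathbf g,\qquad B:=B+a,\\
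\bu^+:=\bu(\theta,B),\qquad x^+:=\frac{\alpha_{k+1}S\bu^++A_kx_k}{A_{k+1}}.
\end{gather*}
The gradient call at $y$ is made only if $\iota=1$. Let $x_{k+1}$ be the mean of the $m_{k+1}$ points $x^+$.

\textbf{Output:} $x_{J+N}$.
\end{mdframed}

\begin{lemma}\label{lem:weights}
For $0\le k<J+N$,
\begin{equation}\label{eq:step}
32Lm\,\alpha_{k+1}^2\le m_{k+1}A_{\max\{k,1\}}.
\end{equation}
Moreover,
\[
A_{J+N}\ge\frac{\gamma N^2}2,\qquad\sum_{k=1}^{J+N}A_k\le3NA_{J+N},\qquad\sum_{k=1}^{J+N}\frac{m\alpha_k^2}{m_kb_k}\le\frac{7\gamma^2N^3}{2b}.
\]
\end{lemma}
\begin{proof}
For $k\le J$ we have $A_k=\gamma(2^k-1)/m$. So for $k<J$ we have $A_{\max\{k,1\}}\ge\alpha_{k+1}/2$, and \eqref{eq:step} follows from $64L\gamma\le1$. For $k+1=J+i$ with $i\ge1$ we have $A_k\ge\gamma(1+i(i-1))/2\ge\gamma i^2/4$, and \eqref{eq:step} follows from $128L\gamma\le1$.

Next, $A_{J+N}\ge\gamma N(N+1)/2$ and $\sum_{k\le J}A_k\le2\gamma\le2A_{J+N}$, which gives the first two bounds. The last sum is at most $\frac{\gamma^2}b\bigl(\sum_{j\ge1}2^{-j/2}+N^3\bigr)$.
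\end{proof}

Choose $\bu_*\in W$ with $S\bu_*=x_*$, and write
\[
\Delta(x)=F(x)-F(x_*),\qquad\Lambda=\Phi(\theta,B)+\ip\theta{\bu_*}+Bh(x_*)+d(\bu_*).
\]
Substituting $\bu_*$ into \eqref{eq:Phi} shows that $\Lambda\ge0$. Let $\Lambda_k$ be the value of $\Lambda$ after step $k$. Then $\Lambda_0\le\eta w(P)+4\rho^2\le5\rho^2$.

\begin{lemma}\label{lem:onestep}
If $f$ is $(\delta,L)$-smooth, then for $0\le k<J+N$,
\[
\E\bigl[A_{k+1}\Delta(x_{k+1})-A_k\Delta(x_k)\bigr]\le\E[\Lambda_k-\Lambda_{k+1}]+5A_{k+1}\delta+\frac{18\sigma^2m\,\alpha_{k+1}^2}{m_{k+1}b_{k+1}}.
\]
\end{lemma}
\begin{proof}
Consider one inner iteration, which changes $\Lambda$ to $\Lambda^+$. For fixed $Z$, use strong concavity to compare the old objective in \eqref{eq:Phi} at its own maximizer and at the new one. Averaging over $Z$ and applying Jensen's inequality gives
\begin{equation}\label{eq:prox}
a\bigl(\ip{\mathbf g}{\bu^+-\bu_*}+h(S\bu^+)-h(x_*)\bigr)+\tfrac12|\bu^+-\bu|^2\le\Lambda-\Lambda^+.
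\end{equation}
Put $\bw=\mathbf g-(\nabla f(y),\nabla f(y))$. Then
\begin{align*}
&A_{k+1}\Delta(x^+)-A_k\Delta(x_k)+A_kD(x_k,y)\\
&\quad\le_{\circled1}\alpha_{k+1}\bigl(\ip{\nabla f(y)}{S\bu^+-x_*}+h(S\bu^+)-h(x_*)\bigr)+A_{k+1}D(x^+,y)\\
&\quad\le_{\circled2}m_{k+1}\bigl(\Lambda-\Lambda^+-a\ip{\bw}{\bu^+-\bu_*}\bigr)+A_{k+1}\bigl(L\nu^2\norm U^2+\delta\bigr).
\end{align*}

\circled1 -- linearize $f$ at $y$, and use $A_{k+1}x^+=\alpha_{k+1}S\bu^++A_kx_k$, the convexity of $h$ and $D(x_*,y)\ge0$.

\circled2 -- from \eqref{eq:prox}, \eqref{eq:step} and
\[
D(x^+,y)\le\frac{2Lm\alpha_{k+1}^2}{A_{k+1}^2}|\bu^+-\bu|^2+L\nu^2\norm U^2+\delta.
\]

The last term of the chain has expectation $2A_{k+1}\delta$. Now condition on the past and on $y$. Then $\bw$ is centered and has the form required in Lemma \ref{lem:key}, with $e=\nabla f(y)-\bar g$ and
\[
\E\norm{\omega''}^2\le\frac{\sigma^2+\norm e^2}q\le\frac{m\sigma^2}b+m\norm e^2.
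\]
We apply that lemma at the point $\theta+a(\nabla f(y),\nabla f(y))$ with weight $B+a$, where $\theta,B$ are the values before the update. By \eqref{eq:coco},
\[
\E\norm e^2\le4L\bigl(\E D(x_k,y)+\delta\bigr)+\frac{2\sigma^2}{b_{k+1}}.
\]
Using $b_{k+1}\le b$ and \eqref{eq:step}, we obtain
\begin{align*}
-m_{k+1}a\,\E\ip\bw{\bu^+-\bu_*}&\le2m_{k+1}a^2m\Bigl(4\,\E\norm e^2+\frac{\sigma^2}b\Bigr)\\
&\le A_{\max\{k,1\}}\bigl(\E D(x_k,y)+\delta\bigr)+\frac{18\sigma^2m\,\alpha_{k+1}^2}{m_{k+1}b_{k+1}}.
\end{align*}
For $k\ge1$ the term with $D(x_k,y)$ cancels against the left side of the chain. For $k=0$ there is a single inner iteration, in which $y=x_0+\nu U$, so $\E D(x_0,y)\le3\delta/2$. In both cases the terms with $\delta$ total at most $5A_{k+1}\delta$. Average over the $m_{k+1}$ inner iterations and use the convexity of $F$.
\end{proof}

\begin{theorem}\label{th:smooth}
Let $f$ be $(\delta,L)$-smooth with $\delta>0$, and let $\rho$ be an $m$-radius of $Q$. Run Method 1 with each $\ip{\nabla f(y)}z$ replaced by a finite difference with a sufficiently small step. Then
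\begin{equation}\label{eq:rate}
\E F(x_{J+N})-F(x_*)\le\frac{1280L\rho^2}{N^2}+\frac{72\,\sigma\rho}{\sqrt{bN}}+16N\delta.
\end{equation}
The method makes at most $2(N+1)m$ value calls and, on average, at most $(2N+4)b+J$ gradient calls. For $b=m$ both numbers are nonrandom.
\end{theorem}
\begin{proof}
With exact directional derivatives, summing Lemma \ref{lem:onestep} over $k$ and using Lemma \ref{lem:weights} gives
\[
\E\Delta(x_{J+N})\le\frac{10\rho^2}{\gamma N^2}+\frac{126\gamma\sigma^2N}b+15N\delta\le\frac{1280L\rho^2}{N^2}+\frac{72\,\sigma\rho}{\sqrt{bN}}+15N\delta.
\]

A finite difference with step $t$ adds $\chi z$ to the first component of $\bw$. The law of $\bw$ was used only to bound the expectations of $a\ip\bw{\bu_*}$ and of the right side of \eqref{eq:majorant}. Both are Lipschitz in $\bw$, since $W$ is bounded. By \eqref{eq:coco}, Lemma \ref{lem:fd} applies with $\Gamma^2=5L\delta$. So the final bound grows by $O(t)$, with a constant that depends only on the input of the method. Choose $t$ so that this increase is at most $N\delta$.

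The numbers of calls follow from $\sum m_k\le(N+1)m$ and $\sum b_k\le(N+3)b+J$.
\end{proof}

Inequality \eqref{eq:rate} is the usual estimate for a fast gradient method with mini-batches of size $b$, except that the diameter of $Q$ is replaced by an $m$-radius. The gradient calls reduce the variance, and the value calls reduce the radius.

\begin{corollary}\label{cor:calls}
Let $f$ be $L$-smooth and $1\le p\le2$, and suppose that $Rm^{1/2-1/p}$ is an $m$-radius of $Q$ for every $m$. Put $K_\sigma=\sigma R/\epsilon$ and $K_L=LR^2/\epsilon$. Then an expected error $\epsilon$ is reached with a total of
\[
O\Bigl(1+\sqrt{K_L}+K_\sigma^{\,p}+K_\sigma^{\frac{6p-4}{p+2}}K_L^{\frac{2-p}{p+2}}\Bigr)
\]
calls. This applies to $\Ball_p^n$ with $R=\sqrt{2\ln2n}$. It also applies to every $Q$ with $p=1$ and $R=w(Q)$, which gives \eqref{eq:main}.
\end{corollary}
\begin{proof}
Take $b=m$ and $\delta=\epsilon/(48N)$. By \eqref{eq:rate} it suffices to take
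\[
N=O\bigl(1+\sqrt{K_L}\,m^{1/2-1/p}+K_\sigma^2m^{-2/p}\bigr),
\]
and the number of calls is $O(mN)$. Let $m\ge2$ be the least power of two that is at least $\min\{K_\sigma^p,\ (K_\sigma^2/\sqrt{K_L})^{2p/(p+2)}\}$, and substitute. The two examples come from Statement \ref{st:radius}.
\end{proof}

\begin{remark}\label{rem:product}
For $L$-smooth $f$, take $N=1$, $P=Q$ and $\delta$ small. Then $4m$ values and, on average, at most $6b+\log_2m$ gradients ($b\le m$) give the expected error
\[
O\left(\frac{Lw(Q)^2}m+\frac{\sigma w(Q)}{\sqrt{mb}}\right).
\]
The noise term is governed by the product of $m$ and $b$.
\end{remark}

\begin{remark}
Bounds on large deviations need no assumption on the tails. Run the method of Corollary \ref{cor:calls} with accuracy $\epsilon/2$ independently $\lceil\log_2(1/\beta)\rceil$ times, and keep the output with the least value of $F$. By Markov's inequality it is an $\epsilon$-solution with probability at least $1-\beta$.
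\end{remark}

\section{Stochastic method with random cuts for nonsmooth problems}\label{sec:nonsmooth}

In this section $h=0$, no smoothness is assumed, and
\begin{equation}\label{eq:third}
\E\norm{\nabla f(y;\xi)}^3\le G^3,\qquad\forall y\in\R^n.
\end{equation}
Then $f$ is $G$-Lipschitz and the variance is at most $G^2$. We rescale $x$ and $f$ so that $G=w(Q)=1$; in particular, $\operatorname{diam}Q\le3$.

A mini-batch now says nothing about the subgradients at nearby points. We use the values in two other ways: to measure the subgradient along the few directions to which the method is sensitive, and to construct cuts. Define the seminorm $\norm g_Q=\max_{x,x'\in Q}\ip g{x-x'}$.

\begin{lemma}\label{lem:estimate}
For $\lambda,\beta\in(0,1/2]$, using $O(\lambda^{-1}\ln(1/\beta))$ stochastic gradients and directional derivatives at $y$, one can find $\tilde g$ such that $\norm{\tilde g-\nabla f(y)}_Q\le\lambda$ with probability at least $1-\beta$.
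\end{lemma}
\begin{proof}
Let $\bar g$ be the mean of $r=\lceil84/\lambda\rceil$ stochastic gradients, $e=\nabla f(y)-\bar g$, and $\hat g=\bar g+\frac1r\sum_{i=1}^r\ip e{z_i}z_i$. In the notation of the proof of Lemma \ref{lem:key},
\[
\hat g-\nabla f(y)=\frac1r\sum_i(\zeta_i^2-1)e+\frac{\norm e}r\sum_i\zeta_iz_{i\perp}.
\]
We have $\norm e_Q\le3\norm e$, $\E\norm{z_\perp}_Q\le\E\norm Z_Q=2$ and $\E\norm e\le r^{-1/2}$. Therefore
\[
\E\norm{\hat g-\nabla f(y)}_Q\le\frac{3\sqrt2+2}r<\frac7r,
\]
and the error of $\hat g$ is at most $\lambda/3$ with probability at least $3/4$.

As in \cite{ny}, make $\lceil8\ln(1/\beta)\rceil$ independent copies. Return a copy that lies within $2\lambda/3$ of more than half of the copies, or any copy if there is none. By Hoeffding's inequality, with probability at least $1-\beta$ more than half of the copies have error at most $\lambda/3$. In that case the returned copy has error at most $\lambda$.
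\end{proof}

For $\theta\in\R^n$ and a nonempty convex compact $C\subset Q$, put
\[
\Psi(\theta,C)=\E\max_{x\in C}\ip{Z-\theta}{x-x_*}.
\]
Let $X$ be the maximizer, which is almost surely unique, and let $\bar x=\E X\in C$. The function $\Psi$ is convex and smooth in $\theta$. Differentiating the Gaussian density gives
\[
\nabla\Psi=x_*-\bar x,\qquad H:=\nabla^2\Psi=\E[Z(X-\bar x)^\top]\succeq0,\qquad\operatorname{tr}H=\E\ip ZX\le1.
\]
Neither $\bar x$ nor $H$ depends on $x_*$. Also $\Psi(0,Q)=1$, and $\Psi\ge0$ whenever $x_*\in C$.

Fix $\ell\ge2$ and put $\mu=\exp(-\ell^2/8)$. If $\zeta$ is standard normal with density $\phi$, then
\begin{equation}\label{eq:tail}
\E[\zeta^2;\,|\zeta|>\ell]\le2(\ell+1/\ell)\phi(\ell)\le\mu^2.
\end{equation}

\begin{lemma}\label{lem:taylor}
For every $u\in\R^n$,
\[
\Psi(\theta+u,C)-\Psi(\theta,C)\le\ip{x_*-\bar x}u+2\ip{Hu}u+\ell\norm u^3+\mu.
\]
If $\norm u\le1/\ell$, the cubic term can be omitted.
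\end{lemma}
\begin{proof}
The Hessian has norm at most $1$ everywhere. So for $\norm u>1/\ell$ the Taylor remainder is at most $\norm u^2/2\le\ell\norm u^3$.

Let $0<\norm u\le1/\ell$ and $\varphi(s)=\Psi(\theta+su/\norm u,C)$. Integrating first over the part of $Z$ orthogonal to $u$, we see that $\varphi=\psi*\phi$, where $\psi$ is convex and its slopes lie in an interval of length $3$. Thus $\varphi''(s)=\int\phi(s-r)\,\psi''(dr)$, where $\psi''$ is a nonnegative measure of mass at most $3$.

For $0\le s\le1/\ell$ we have $\phi(s-r)\le3\phi(r)$ if $|r|\le\ell$, and $\phi(s-r)\le\phi(\ell/2)\le\mu/2$ otherwise. Hence $\varphi''(s)\le3\varphi''(0)+2\mu$, and Taylor's formula gives the claim.
\end{proof}

The next lemma shows that whenever $Hg$ is large, an approximate cut in the direction $g$ decreases $\Psi$.

\begin{lemma}\label{lem:cut}
Let $\norm g\le1$, $Y=\ip g{X-\bar x}$ and $\tau=\E|Y|$. Then $\norm{Hg}\le\ell\tau+3\mu$. If, in addition, $\norm{\tilde g-g}_Q\le\lambda\le\tau/8$ and $C^+=\{x\in C:\ip{\tilde g}{x-\bar x}\le\lambda\}$, then
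\[
\Psi(\theta,C)-\Psi(\theta,C^+)\ge\frac\tau{8\ell}-\mu.
\]
\end{lemma}
\begin{proof}
For a unit vector $v$ we have $\ip v{Hg}=\E[\ip vZ Y]\le\ell\tau+3\mu$, by \eqref{eq:tail} and $|Y|\le3$.

Let $X^+$ be the maximizer over $C^+$ and $Y^+=\ip g{X^+-\bar x}$. Always $Y^+\le2\lambda$. If $Y\le0$, then $X\in C^+$, so $Y^+=Y$. Since $\E Y=0$, it follows that
\[
\E[Y-Y^+]\ge\frac\tau2-2\lambda\ge\frac\tau4.
\]
Let $\Xi(Z)\ge0$ be the difference between the maxima over $C$ and over $C^+$. This function is Lipschitz, and its gradient $X-X^+$ has norm at most $3$. Therefore
\[
\frac\tau4\le_{\circled1}\E[\Xi\ip gZ]\le_{\circled2}\ell\,\E\Xi+\mu\sqrt{\E\Xi^2}\le_{\circled3}2\ell\,\E\Xi+3\mu.
\]

\circled1 -- Gaussian integration by parts.

\circled2 -- from \eqref{eq:tail} and the Cauchy--Schwarz inequality.

\circled3 -- $\operatorname{Var}\Xi\le9$ by the Gaussian Poincar\'e inequality.

Since $\E\Xi=\Psi(\theta,C)-\Psi(\theta,C^+)$ and $\ell\ge2$, the lemma follows.
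\end{proof}

\begin{mdframed}
\begin{mdframed}\centering\bf
Method 2. Stochastic steps with random cuts
\end{mdframed}

\textbf{Given:} $0<\epsilon\le1/4$, in the scale $G=w(Q)=1$. Put
\begin{gather*}
\ell:=\sqrt{128\ln(1/\epsilon)},\quad m:=\lceil\epsilon^{-1/2}\rceil,\quad a:=\frac1{32m\ell^2},\quad J:=\lceil\log_2(16/\epsilon)\rceil,\\
N:=\left\lceil\frac{96}{a\epsilon}\right\rceil,\quad\beta:=\frac1{32N},\quad\nu:=\frac\epsilon{128N\sqrt n}.
\end{gather*}

\textbf{Step 0:} $\theta:=0$, $C:=Q$.

\textbf{Steps $\boldsymbol{1,\dots,N}$:} Compute $\bar x$, $H$ and $f(\bar x)$. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $H$ with eigenvalues at least $1/m$. Put $y:=\bar x+\nu U$ with a new $U$. Independently choose at most one of the following actions.
\begin{enumerate}
\item[(a)] With probability $1/3$: $\ \theta:=\theta+a(I-\Pi)\nabla f(y;\xi)$.
\item[(b)] With probability $1/(3m)$: $\ \theta:=\theta+am\,\Pi\nabla f(y)$.
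\item[(c$_j$)] With probability $2^{-j}/3$, for $j=1,\dots,J$: find $\tilde g$ by Lemma \ref{lem:estimate} with $\lambda=2^{-j}$, and put $C:=\{x\in C:\ip{\tilde g}{x-\bar x}\le\lambda\}$.
\end{enumerate}

\textbf{Output:} the point $\bar x$ with the least observed value.
\end{mdframed}

A cut keeps $\bar x$, so $C$ is never empty. Since $\operatorname{tr}H\le1$, action (b) needs at most $m$ directional derivatives.

\begin{theorem}\label{th:nonsmooth}
Let $h=0$, let \eqref{eq:third} hold, and let $K=Gw(Q)/\epsilon\ge4$. Apply Method 2 to the rescaled problem, using finite differences with a sufficiently small step. It returns an $\epsilon$-solution with probability at least $3/4$, and its expected total number of calls is $O(K^{3/2}\ln^3K)$.
\end{theorem}
\begin{proof}
After rescaling, $\epsilon=1/K$. A step makes $O(J\ln N)$ calls on average and $N=O(K^{3/2}\ln K)$, which gives the number of calls. Note that $\mu=\epsilon^{16}\le a\epsilon/64$.

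Suppose first that the directional derivatives are exact. Say that a \emph{failure} occurs at a step if $\nu\norm U>\epsilon/4$ or if the estimate $\tilde g$ has error above $\lambda$. The probability of a failure during the run is at most $1/16$.

For the analysis, freeze $(\theta,C)$, before the update, at the first step with a failure or with $f(\bar x)-f(x_*)\le\epsilon$. Call a step \emph{regular} if the process was not frozen earlier, $f(\bar x)-f(x_*)>\epsilon$ and $\nu\norm U\le\epsilon/4$. At a regular step the vector $g=\nabla f(y)$ satisfies
\[
\ip g{\bar x-x_*}\ge f(\bar x)-f(x_*)-2\nu\norm U\ge\frac\epsilon2.
\]
Hence an accurate cut keeps $x_*$ in $C$, and $\Psi\ge0$ throughout the frozen process.

Condition on the past and on $y$ at a regular step. Let $\tau\le3$ be as in Lemma \ref{lem:cut}, and let $\Gamma_j\ge0$ be the expected decrease of $\Psi$ under action (c$_j$). For the next value $\Psi^+$ we have
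\begin{align*}
3\,\E[\Psi^+-\Psi]&\le_{\circled1}-\frac{a\epsilon}2+\frac{2a^2}m+\ell a^3+2a^2m^2\norm{Hg}^2+2\mu-\sum_j2^{-j}\Gamma_j\\
&\le_{\circled2}-\frac{a\epsilon}2+\frac{a\epsilon}{32}+3\mu+\Bigl(\frac{\tau^2}{256\ell^2}-\sum_j2^{-j}\Gamma_j\Bigr).
\end{align*}

\circled1 -- Lemma \ref{lem:taylor}. The linear terms of (a) and (b) add up to $a\ip{x_*-\bar x}g$. For (a) we use \eqref{eq:third} and $\norm{H(I-\Pi)}\le1/m$. For (b) we use $am\le1/\ell$ and $\ip{H\Pi g}{\Pi g}\le m\norm{Hg}^2$.

\circled2 -- the first part of Lemma \ref{lem:cut} and the choice of $a$ and $m$.

If $\tau<\epsilon$, the expression in parentheses is at most $\epsilon^2/(256\ell^2)=am\epsilon^2/8\le a\epsilon/8$. If $\tau\ge\epsilon$, some $j\in\{1,\dots,J\}$ satisfies $\tau/16<2^{-j}\le\tau/8$. The corresponding estimate is accurate with probability at least $1/2$, so the second part of Lemma \ref{lem:cut} gives
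\[
2^{-j}\Gamma_j\ge\frac{\tau^2}{256\ell}-\mu.
\]
The expression in parentheses is then at most $\mu$. In both cases
\[
3\,\E[\Psi^+-\Psi]\le-\frac{9a\epsilon}{32}<-\frac{a\epsilon}4.
\]

Since $\Psi$ starts at $1$ and stays nonnegative, the expected number of regular steps is at most $12/(a\epsilon)\le N/8$. If the method finds no $\epsilon$-solution, then either a failure occurs or all $N$ steps are regular. This has probability at most $1/16+1/8<1/4$.

Now use finite differences with step $t$. All directions are independent of the current $U$, so Lemma \ref{lem:fd} applies with $\Gamma=2$. By Markov's inequality, outside a set of $y$ of probability $O(\sqrt t)$, the errors added to $\Pi\nabla f(y)$ and to the vectors $\hat g$ of Lemma \ref{lem:estimate} have conditional mean norm $O(\sqrt t)$. Count this exceptional set as a failure, and exclude it from regular steps. The function $\Psi$ is $3$-Lipschitz in $\theta$, and the bounds $7/r$, $-a\epsilon/4$ and $1/4$ were obtained with fixed slack. They remain valid for all small $t$, with a threshold that depends only on $n$ and $\epsilon$.
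\end{proof}

\section{Lower bounds on the number of oracle calls}\label{sec:lower}

Here $h=0$. A method is any randomized measurable procedure with queries in $\R^n$ and output $\hat x\in Q$. The letters $c,C$ denote positive absolute constants.

We use a standard property of a Gaussian vector with identity covariance and mean $\mathbf m$. If it is probed by adaptively chosen linear forms, these may be orthonormalized as $\psi_1,\psi_2,\dots$ without changing the information. Given the earlier answers, the $l$-th answer is then $\mathcal N(\ip{\psi_l}{\mathbf m},1)$, and the component orthogonal to the probes keeps its Gaussian law.

\begin{theorem}\label{th:linear}
Let $Q$ be the unit simplex in $\R^n$, let $M_0,M_1\ge1$, and let $n\ge CM_0\ln2M_0$. For every method with at most $M_0$ value calls and $M_1$ gradient calls, there are a linear $f$ with $\norm{\nabla f}\le\sigma$ and an oracle with light tails such that, with probability at least $1/2$,
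\[
f(\hat x)-f(x_*)\ge\frac{c\,\sigma}{\sqrt{M_0M_1\ln2M_0}}.
\]
\end{theorem}
\begin{proof}
Choose $k=O(M_0\ln2M_0)$ such that $k\ge100$ and $k\ge100A^2M_0$, where $A=16\sqrt{\ln k}$. We use only the first $k$ coordinates, with basis vectors $\mathbf e_i$. Let $i$ be uniform in $\{1,\dots,k\}$, and put
\begin{gather*}
v=Z+A\mathbf e_i\in\R^k,\qquad\gamma=\frac\sigma{20A\sqrt{kM_1}},\\
f(x)=-\gamma\ip vx,\qquad\nabla f(y;\xi)=-\gamma\bigl(v+10A\sqrt{M_1}\,\xi\bigr),\qquad\xi\sim\mathcal N(0,I_k).
\end{gather*}
The tails are light because $\E\exp(\norm\xi^2/(4k))\le\sqrt2$.

Give the method all $M_1$ gradients in advance. A sufficient statistic for $v$ is their rescaled mean $v+10AZ'$, where $Z'$ is standard Gaussian. The method therefore probes $(v,Z')$ by the $k$ fixed orthonormal forms $(\mathbf e_l,10A\mathbf e_l)/\sqrt{1+100A^2}$ and by at most $M_0$ adaptive forms.

Let $P_i$ be the law of the run given $i$, and $P_0$ its law when $v=Z$. By the chain rule for the Kullback--Leibler divergence,
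\[
\frac1k\sum_{i=1}^k\mathrm{KL}(P_0\|P_i)=\frac{A^2}{2k}\,\E_0\sum_{l,i}\ip{\psi_l}{(\mathbf e_i,0)}^2\le\frac{A^2}2\Bigl(\frac1{100A^2}+\frac{M_0}k\Bigr)\le\frac1{100}.
\]
At most one coordinate of $\hat x$ exceeds $1/2$. Pinsker's inequality thus gives
\[
\mathbb P(\hat x_i>1/2)\le\frac1k+\frac1{\sqrt{200}}<0.1.
\]

With probability at least $1-2/k$ we have $\norm Z_\infty\le A/8$, and then $\norm{\nabla f}\le\sigma$. If also $\hat x_i\le1/2$, then $\ip v{\hat x}\le5A/8$, while $v_i\ge7A/8$. In that case the error is at least $\gamma A/4=\sigma/(80\sqrt{kM_1})$. The two events hold together with probability above $1/2$, so some fixed $v$ has the required properties.
\end{proof}

Taking $M_0=M_1$ shows that on the simplex \eqref{eq:main} is optimal in $\epsilon$ up to logarithms, and optimal in all parameters when $L\le\sigma$. The noise term in Remark \ref{rem:product} is matched in the same sense. Taking $M_0=1$ or $M_1=1$ shows that, in high dimension, each kind of answer alone needs $\sigma^2/\epsilon^2$ calls up to a logarithm.

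\begin{definition}
A number $r>0$ is an inner $m$-radius of $Q$ if some affine $1$-Lipschitz map $T:\R^n\to\R^m$ satisfies $TQ\supset r\Ball_2^m$.
\end{definition}

For $\Ball_p^n$ with $p\le2$ and $n\ge m$, a coordinate projection gives $r=m^{1/2-1/p}$. For the simplex with $n\ge2m$, the map $(Tx)_j=(x_{2j-1}-x_{2j})/\sqrt2$ gives $r=(2m)^{-1/2}$. These agree with the $m$-radii of Statement \ref{st:radius} up to a factor $O(\sqrt{\ln 2n})$.

The random maximum below and the use of posterior means are due to \cite{zhang}, where only values are available. We add stochastic gradients and bound the posterior mean by a different argument.

\begin{theorem}\label{th:max}
Let $m\ge100$, $1\le N\le m/16$ and $M>0$, and let $r$ be an inner $m$-radius of $Q$. For every method with fewer than $\lfloor mN/(384\ln2N)\rfloor$ calls in total, there are a convex $M$-Lipschitz $f$ and an oracle with light tails and $\sigma=M\sqrt m$ such that, with probability at least $1/2$,
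\[
f(\hat x)-f(x_*)\ge\frac{Mr}{16\sqrt N}.
\]
\end{theorem}
\begin{proof}
Let $V$ be an $N\times m$ standard Gaussian matrix with rows $v_i$. Put $f(x)=\varphi(Tx)$, where
\[
\varphi(s)=\frac M{4\sqrt m}\max_{i\le N}\ip{v_i}s+\frac M2\max\{\norm s-r,0\}.
\]
Call $V$ admissible if its singular values lie in $[\sqrt m/2,2\sqrt m]$. With probability at least $1-2\exp(-u^2/2)$ they all lie within $\sqrt N+u$ of $\sqrt m$ \cite[Theorem II.13]{ds}. Taking $u=\sqrt m/4$, we see that $V$ is admissible with probability at least $7/8$.

For admissible $V$, both terms of $\varphi$ are $M/2$-Lipschitz. Moreover, the system $\ip{v_i}s=-\frac r2\sqrt{m/N}$, $i\le N$, has a solution of norm at most $r$. Hence
\begin{equation}\label{eq:opt}
f(x_*)\le-\frac{Mr}{8\sqrt N}.
\end{equation}

The subgradient uses the least maximizing index $i$. The stochastic gradient replaces $v_i$ by $\ip{v_i}\xi\xi$, where $\xi$ is uniform on $\{\pm1\}^m$. It is unbiased, and
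\[
\norm{\ip{v_i}\xi\xi-v_i}^2=(m-2)\ip{v_i}\xi^2+\norm{v_i}^2.
\]
For admissible $V$, the squared norm of the noise divided by $\sigma^2$ is therefore at most $\ip{v_i}\xi^2/(4\norm{v_i}^2)+1/4$. Its exponential moment is at most $\sqrt2\exp(1/4)<\exp(1)$, so the tails are light.

Append a call at $\hat x$ and pad the run to exactly $K=\lfloor mN/(384\ln2N)\rfloor$ calls. Condition on the random seed of the method and on all $\xi$. At a call with $Tx=s$, record $i$, $\ip{v_i}s$ and $\ip{v_i}\xi$. This record determines the answers. Let $\bar V$, with rows $\bar v_i$, be the conditional mean of $V$ given the whole record.

Each entry of the record fixes two linear forms of one row, and imposes on every other row an inequality that involves that row alone. By induction, the rows are independent given the record. Thus $\E\ip{\bar v_i}{\bar v_j}=\E\ip{v_i}{v_j}=0$ for $i\ne j$. With the Frobenius norm for matrices,
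\begin{equation}\label{eq:orth}
\E\Bigl\lVert\sum_i\bar v_i\Bigr\rVert^2=\E\norm{\bar V}^2.
\end{equation}

Fix a sequence $I\in\{1,\dots,N\}^K$. Consider the fictitious run in which the $l$-th call is answered as if $I_l$ were the maximizing index. Regard $\bar V$ as a Borel function of the record, and let $\bar V_I$ be its value on the fictitious record. This run probes $V$ by at most $2K$ adaptive linear forms. Let $V_I$ be the projection of $V$ onto their span. Then $\norm{V_I}^2$ is dominated by a chi-square variable with $2K$ degrees of freedom. Integrating out the unobserved component, we get
\begin{align*}
\E\exp\Bigl(\tfrac13\ip V{\bar V_I}-\tfrac16\norm{\bar V_I}^2\Bigr)&\le\E\exp\Bigl(\tfrac13\ip{V_I}{\bar V_I}-\tfrac19\norm{\bar V_I}^2\Bigr)\\
&\le\E\exp\Bigl(\tfrac14\norm{V_I}^2\Bigr)\le2^K.
\end{align*}
The true run coincides with one of the $N^K$ fictitious runs, so the same expectation with $\bar V$ in place of $\bar V_I$ is at most $(2N)^K$. Jensen's inequality and the identity $\E\ip V{\bar V}=\E\norm{\bar V}^2$ give
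\[
\E\norm{\bar V}^2\le6K\ln2N\le\frac{mN}{64}.
\]
By \eqref{eq:orth} and Markov's inequality, $\norm{\sum_i\bar v_i}\le\sqrt{mN}/4$ with probability at least $3/4$.

Let $s'$ be the projection of $T\hat x$ onto $r\Ball_2^m$. By homogeneity, the record determines $\max_i\ip{v_i}{s'}$. This number therefore equals its conditional mean, and on the event just described
\[
\max_i\ip{v_i}{s'}\ge\frac1N\sum_i\ip{\bar v_i}{s'}\ge-\frac r4\sqrt{m/N}.
\]
If $V$ is also admissible, then $f(\hat x)\ge\varphi(s')\ge-Mr/(16\sqrt N)$. Together with \eqref{eq:opt}, this gives the stated error. The two events hold together with probability at least $5/8$, so some fixed admissible $V$ has the required properties.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $1\le p<2$ and $L,\sigma>0$. Let $\epsilon$ be sufficiently small, $n\ge\epsilon^{-3p/(p+2)}$ and $\delta=\epsilon^{3p/(p+2)}/64$. The least total number of calls that guarantees an expected error $\epsilon$ for all $(\delta,L)$-smooth functions on $\Ball_p^n$ is
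\[
\epsilon^{-\frac{5p-2}{p+2}},
\]
up to factors that depend on $p,L,\sigma$ and are polylogarithmic in $n$.
\end{corollary}
\begin{proof}
Put $m_*=\epsilon^{-3p/(p+2)}$, $N_*=\epsilon^{-(2p-2)/(p+2)}$ and $r_*=m_*^{1/2-1/p}$. Then
\[
\frac{r_*^2}{N_*^2}=\frac{r_*}{\sqrt{m_*N_*}}=64N_*\delta=\epsilon,\qquad m_*N_*=\epsilon^{-\frac{5p-2}{p+2}}.
\]
For the upper bound, use \eqref{eq:rate} with $N=\lceil N_*\rceil$ and with $b=m$ a power of two that exceeds $m_*(\ln2n)^{p/(2-p)}$ by a large constant factor.

For the lower bound, note that a convex $M$-Lipschitz function has $D(x,y)\le2M\norm{x-y}$ and so is $(2M^2/L,L)$-smooth. Apply Theorem \ref{th:max} with $M=\min\{\sqrt{L\delta/2},\sigma/\sqrt m\}$. Since $r\sqrt{L\delta/N}$ is the geometric mean of $Lr^2/N^2$ and $N\delta$, with probability at least $1/2$ the error is at least
\[
\frac1{23}\min\left\{\frac{Lr^2}{N^2},\ \frac{\sigma r}{\sqrt{mN}},\ N\delta\right\}.
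\]
Take $N$ to be a large constant multiple of $N_*$, and then $m$ a small constant multiple of $m_*$. This expression then exceeds $2\epsilon$. The conditions $m\ge100$ and $N\le m/16$ hold for small $\epsilon$.
\end{proof}

\begin{corollary}\label{cor:nonsmooth}
Let $Q$ be the unit simplex, $G/\epsilon\ge C$ and $n\ge C(G/\epsilon)^{2/3}$. A method that finds an $\epsilon$-solution with probability above $1/2$ for every problem satisfying \eqref{eq:third} needs at least $c(G/\epsilon)^{4/3}/\ln(G/\epsilon)$ calls.
\end{corollary}
\begin{proof}
In Theorem \ref{th:max} take $N=\lfloor m/16\rfloor$, $r=(2m)^{-1/2}$, and $M$ equal to a small constant multiple of $G/\sqrt m$. Light tails then imply \eqref{eq:third}. With $cm^2/\ln m$ calls, the error is at least $cGm^{-3/2}$ with probability at least $1/2$. Take $m$ to be a small constant multiple of $(G/\epsilon)^{2/3}$.
\end{proof}

\begin{remark}\label{rem:ball}
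For $Q=\Ball_2^n$ and a coordinate projection $T$ we have $TQ=\Ball_2^m$, so the second term of $\varphi$ can be dropped. With $N=1$ the function is linear, and Theorem \ref{th:max} gives the lower bound $c\sigma^2/\epsilon^2$ when $\sigma/\epsilon\ge C$ and $n\ge\sigma^2/\epsilon^2$. Thus the stochastic term in \cite{tyurin} has the right order for the worst set of a given diameter, but not for the simplex.
\end{remark}

\section{Conclusion}

Exact function values change the exponent in the complexity of stochastic convex optimization. On a simplex of high dimension with Euclidean noise, the exponent falls from $2$ to exactly $1$ for smooth problems. For nonsmooth problems with a bounded third moment it falls to a number in $[4/3,3/2]$, and we have not closed this gap. The hard functions in Corollary \ref{cor:tight} have $\delta>0$. For functions with a Lipschitz gradient we therefore do not know whether the dependence on $L$ in \eqref{eq:main}, or the exponent for $1<p<2$, is optimal. Both methods use known constants, exact values and Gaussian averages of maximizers. Making them adaptive, tolerant to errors in the values and cheap per iteration is left open.

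\end{document}
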